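# THE BEST POSSIBLE $L_1$ ERROR OF VARIABLE KERNEL ESTIMATES WITH A SMOOTH RADIAL KERNEL

Claude

*Autonomous unpublished manuscript*

Let $X_1,\dots,X_n$ be independent with density $f$ on $R^d$, and let $K$ be a smooth, rapidly decreasing, radial density, such as the normal. We study the smallest $L_1$ error $J_n$ that $(1/n)\sum_i H_i^{-d}K((x-X_i)/H_i)$ can have over all positive $H_1,\dots,H_n$. For regular $f$ (smooth and rapidly decreasing is enough), $\sqrt n\,J_n$ has a limit law when $d\le3$, and $EJ_n=n^{-2/d+o(1)}$ when $d\ge4$. If $f$ is also smooth and positive everywhere, the limit is a Gaussian supremum over bounded subharmonic functions, and vanishes for $d\le2$. For $d\ge3$ the lower bounds hold for every $f$. For $d\le3$, one data-based choice of the $H_i$'s matches, for every $f$, the risk of every ordinary kernel estimate of any order with a nonrandom bandwidth in $[2^{-n},2^n]$, up to a factor depending on the kernels and an additive $O(\sqrt{\log n/n})$.

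*Key words and phrases.* Density estimation, variable kernel estimate, rate of convergence, subharmonic functions, equal-weight quadrature, embedding.

## 1. Introduction

A variable kernel estimate gives each observation its own bandwidth:

$$f_{n,H}(x)=\frac1n\sum_{i=1}^nK_{H_i}(x-X_i),\qquad K_t(x)=t^{-d}K(x/t).\tag{1}$$

Here $X_1,\dots,X_n$ are independent with density $f$ on $R^d$, the kernel $K$ is a fixed density, and $H=(H_1,\dots,H_n)$ may depend on the whole sample. Breiman, Meisel and Purcell (1977) took the $H_i$'s proportional to nearest neighbor distances. Devroye (1985) considered the full class (1), gave conditions for $L_1$ consistency for all $f$, and left rates aside. This paper asks how accurate a member of that class can be.

With a common bandwidth and the usual nonnegative kernels, the expected $L_1$ error on the line is never of smaller order than $n^{-2/5}$ (Devroye and Penrod, 1984). Earlier improvements within (1) reduce the bias. They use the square root law of Abramson (1982), or its refinement by Jones, McKay and Hu (1994). The best rates of this kind known to us are those of Giné and Sang (2013): $(\log n/n)^{4/(8+d)}$, and $(\log n/n)^{6/13}$ for $d=1$. These hold uniformly on bounded sets where $f$ stays away from zero. Tails can destroy the gain, even for normal data (Terrell and Scott, 1992). Hall and Minnotte (2002) reach higher orders by moving the centers $X_i$, which leaves the class (1).

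We show that the bandwidths can also cancel the sampling noise, and we determine how far the cancellation can go. *Throughout, $K$ is a radial density in the Schwartz class*, that is, $K$ is smooth and rapidly decreasing together with all its derivatives. Write $\|\cdot\|$ for the $L_1$ norm, or for the total variation of a signed measure, and put

$$J_n=J_n(f)=\inf_{H\in(0,\infty)^n}\|f_{n,H}-f\|.\tag{2}$$

No rule for choosing $H$ can beat $J_n$. Conversely, upper bounds on $J_n$ yield rules that use only the data. Given any integrable estimate $\hat f$, take the first $H$, in an enumeration of the positive rational vectors, that minimizes $\|f_{n,H}-\hat f\|$ to within $1/n$. Then

$$\|f_{n,H}-f\|\le2\|\hat f-f\|+J_n+1/n.\tag{3}$$

Call $\gamma$ *admissible* if $0<\gamma\le1/2$ and $\gamma<2/d$. Thus $1/2$ is admissible exactly when $d\le3$. Fix a version of $f$. Its *regularity radius* $\rho(x)$ is the supremum of those $r>0$ for which $f$ is positive and $C^2$ on the open ball $B(x,r)$ and satisfies

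$$r|\nabla f|\le f,\qquad r^2|\nabla^2f|\le f\tag{4}$$

there. We set $\rho(x)=0$ if there is no such $r$. Derivatives are measured in operator norm. With integrals taken over $\{f>0\}$, define the scale-invariant quantity

$$A_\gamma(f)=\int f^{1-\gamma}\rho^{-d\gamma}\le\infty .$$

THEOREM 1. *For admissible $\gamma$ there is a constant $C=C(d,K,\gamma)$ such that, for all $f$ and $n$,*

$$EJ_n\le C\int f\min\{1,(nf\rho^d)^{-\gamma}\}\le CA_\gamma(f)\,n^{-\gamma}.\tag{5}$$

THEOREM 2. *Let $f$ be any density.*

(i) *If $d=3$, then $\liminf\sqrt n\,EJ_n>0$.*

(ii) *If $d\ge4$, then $\sqrt n\,EJ_n\to\infty$.*

(iii) *If $d\ge5$, then $\liminf n^{2/d}J_n\ge c(f,K)>0$ almost surely.*

EXAMPLE 1. $A_\gamma(f)$ is finite, for all admissible $\gamma$, for every density in the Schwartz class, whatever its zero set (Section 5). The same is true of every Student density, since $\rho(x)\ge c(1+|x|)$, and of the uniform density on an interval. For such densities,

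$$EJ_n=O(n^{-1/2})\quad(d\le3),\qquad EJ_n=n^{-2/d+o(1)}\quad(d\ge4).$$

By (3), when $d\le3$ any estimate at all, even a parametric one, can be turned into one of the form (1). At these densities the cost is a factor 2 and an additive $O(n^{-1/2})$.

For $d\le3$ we can identify the first order behavior of $J_n$. Let $\mu$ be the law of $X_1$. Let $\mathscr S$ be the class of Borel functions $\phi$ with $|\phi|\le1$ such that, for every $t>0$, $K_t*\phi\ge\phi$ $\mu$-almost everywhere. Let $Z$ be the centered Gaussian process on $L_2(\mu)$ with covariance $\operatorname{Cov}(\phi(X_1),\phi'(X_1))$. Let $S$ be its supremum over a countable $L_2(\mu)$-dense subset of $\mathscr S$.

THEOREM 3. *If $d\le3$ and $A_{1/2}(f)<\infty$, then $\sqrt n\,J_n\to S$ in distribution, and $\sqrt n\,EJ_n\to ES<\infty$.*

EXAMPLE 2. In Theorem 3, suppose that $f$ is positive and $C^2$ on $R^d$. Then $\mathscr S$ consists, up to null sets, of the subharmonic functions bounded by 1 in absolute value (Section 4). So the limit does not depend on $K$. For $d\le2$ these functions are constant, and $EJ_n=o(n^{-1/2})$. For $d=3$ we have $ES>0$. If instead $f$ vanishes outside $B(0,R)$, then $ES>0$ for all $d\le3$. Indeed, averaging over pairs $x\pm u$ shows that $\min\{|x|^2/(2R^2),1\}$ belongs to $\mathscr S$.

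The last theorem makes no assumption on $f$. Let $L$ be any integrable function with $\int L=1$. It may be signed, and of any order, including infinite order. The risk of the ordinary kernel estimate with kernel $L$ and bandwidth $h$ is

$$R_n(f,L,h)=E\Big\|\frac1n\sum_{i=1}^nL_h(\cdot-X_i)-f\Big\|.$$

THEOREM 4. *There is a data-based choice $\hat H$, depending only on $K$ and the sample, with the following property. For every $L$ as above and every admissible $\gamma$ there is $C=C(d,K,L,\gamma)$ such that, for all $f$ and all $n\ge2$,*

$$EJ_n\le C\Big(\inf_{h>0}R_n(f,L,h)+n^{-1/2}\Big)^{2\gamma},\tag{6}$$

$$E\|f_{n,\hat H}-f\|\le C\Big(\inf_{2^{-n}\le h\le2^n}R_n(f,L,h)+\sqrt{\log n/n}\Big)^{2\gamma}.\tag{7}$$

*In particular, the exponent can be taken equal to 1 when $d\le3$. For each $d\ge4$ there are $f$ and $L$ for which* (6) *fails with exponent 1, and with every exponent above $4/d$.*

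EXAMPLE 3. The estimate $f_{n,\hat H}$ is a density, and by (7) it is $L_1$ consistent for all $f$ and $d$. Consider the densities that vanish off a fixed cube and lie in a fixed ball of the Hölder space $C^s(R^d)$. For $d\le3$, the estimate attains their minimax rate $n^{-s/(2s+d)}$, for all $s>0$ at once. For $d=4$ it does so up to a factor $n^{o(1)}$.

REMARK. The dimension enters as follows. A bandwidth function $h(x)$ adds roughly a multiple of $\Delta(h^2f)$ to the estimate, so cancelling the noise means solving a Poisson equation. The solution has size $n^{-1/2}$ when the Newtonian kernel is locally square integrable, that is, when $d\le3$. The constraint $h^2f\ge0$ produces the subharmonic functions.

A Poisson equation driven by smoothed sampling noise was used for random matching by Ambrosio, Stra and Trevisan (2019). The duality with subharmonic functions parallels Rost's (1971) description of the laws of a stopped Markov process. To obtain exactly one bandwidth per observation we adapt a topological argument of Kane (2015). The passage to all $f$ in Theorem 4 uses the embedding device of Devroye (1985).

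We do not determine the $n^{o(1)}$ factor for $d\ge4$, and we do not claim that $\hat H$ can be computed efficiently.

## 2. Proof of Theorem 1

Let $\mu_n$ be the empirical measure and $\nu=\mu_n-\mu$. Positive constants $c,C$ may depend on $d,K,\gamma$, and on any subscripts shown. Put $a=1-d\gamma/2>0$ and $\kappa=a\gamma/(50d^2)$. Then

$$3\kappa<\gamma/2,\qquad(2d+9)\kappa<a/(4d),\qquad(5d+8)\kappa<a.\tag{8}$$

If (4) holds on $B(x,r)$, then $f/f(x)$ lies between $1/e$ and $e$ there. Hence $\rho$ is finite, and by its definition it is 1-Lipschitz. Partition the open set $U=\{\rho>0\}$ into the maximal dyadic cubes $Q_j$, of side $\ell_j$, on which $\rho\ge10\sqrt d\,\ell_j$. Let $sQ_j$ denote the concentric dilate, and set

$$p_j=\mu(Q_j),\qquad N_j=2+np_j.$$

By maximality and the Lipschitz property, on $5Q_j$ we have $\rho\asymp\ell_j$, $f\asymp p_j\ell_j^{-d}$, and $|\nabla^if|\le Cf\ell_j^{-i}$ for $i=1,2$. So the cubes $5Q_j$ have bounded overlap, and two that meet have comparable $\ell_j$, $p_j$ and $N_j$.

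Normalizing bump functions gives two smooth nonnegative partitions of unity on $U$, $(\chi_j)$ and $(\psi_j)$, whose derivatives of order $i$ are $O(\ell_j^{-i})$. We take $\chi_j$ supported in $2Q_j$, and $\psi_j$ supported in $4Q_j$ with $\psi_j\ge c$ on $3Q_j$. Fix a smooth radial density $\omega$ supported in the unit ball. For $0<b\le1/4$ define

$$\nu_j=\chi_j\nu,\qquad\Omega_b\nu=\sum_j\omega_{b\ell_j}*\nu_j.$$

The main step shows that all the noise can be removed except its smooth part $\Omega_b\nu$.

LEMMA 1. *For $0<b\le1/4$,*

$$E\inf_H\|f_{n,H}-f-\Omega_b\nu\|\le2\mu(U^c)+\sum_jp_j\big(Cb^aN_j^{-\gamma}+C_bN_j^{-\gamma-\kappa}\big).\tag{9}$$

Its proof needs four auxiliary results.

LEMMA 2. *Let $\Phi$ range over a bounded subset of the Schwartz class, and let $Y=\Phi_{s\ell_j}*\nu_j$ with $0<s\le1$. Then*

$$(E\|Y\|^2)^{1/2}\le C_s\sqrt{p_j/n},\qquad E\|Y\|\le C_sp_jN_j^{-1/2}.\tag{10}$$

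*If $np_js^d\ge1$, then with $q=1/\kappa$,*

$$(E\|Y\|_\infty^q)^{1/q}\le Cp_j\ell_j^{-d}s^{-a}(np_js^d)^{-1/2}.\tag{11}$$

PROOF OF LEMMA 2. Rescale so that $\ell_j=1$, and write $p=p_j$. Then $Y(x)$ is a centered average of copies of $\xi(x)=\Phi_s(x-X_1)\chi_j(X_1)$. Minkowski's inequality bounds $(E\|Y\|^2)^{1/2}$ by $\int(E\xi^2/n)^{1/2}\le C_s\sqrt{p/n}$. Together with $E\|Y\|\le Cp$, this gives (10).

Both $\sup_xE\xi^2$ and $\int E\xi^2$ are at most $Cps^{-d}$, and $\int E|\xi|^q\le Cps^{d-dq}$. By Rosenthal's inequality,

$$\int E|Y|^q\le C\int\big\{(E\xi^2/n)^{q/2}+n^{1-q}E|\xi|^q\big\}\le Cp^q(nps^d)^{-q/2}.$$

The same bound holds for $s\nabla Y$. Since $q>d$, Sobolev's inequality gives $\|Y\|_\infty^q\le Cs^{-d}\int(|Y|^q+|s\nabla Y|^q)$. As $d/q\le a$, (11) follows.

LEMMA 3. *If $g$ is $C^2$ with compact support, then $\|K_t*g-g\|\le Ct^2\|\nabla^2g\|$. If $g=\psi_jf$, and $t(y)>0$ is smooth with $|\nabla^i\log t|\le C\ell_j^{-i}$ on $4Q_j$ for $i=1,2$, then*

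$$\Big\|\int K_{t(y)}(\cdot-y)g(y)\,dy-g\Big\|\le Cp_j\sup_{4Q_j}(t/\ell_j)^2.$$

PROOF OF LEMMA 3. With $F(y,u)=g(y)K_{t(y)}(u)$, the smoothed function equals $\int F(x-u,u)\,du$ at $x$. Expand in the first argument about $x$. The constant term integrates to $g(x)$. The linear term integrates to zero because $F$ is even in $u$. The remainder has norm at most $\iint|u|^2|\nabla_y^2F(y,u)|\,du\,dy$, which gives both bounds.

We next introduce some potentials. The Green function of $B(0,r)$ with pole at 0, extended by zero, is nonnegative and has integral $r^2/(2d)$. Its Laplacian is the uniform law on the boundary sphere minus $\delta_0$. Mixing over $r$ gives a function $G^K\ge0$, with finite moments of all orders, such that $\Delta G^K=K-\delta_0$. In the same way, $\Gamma=G^\omega-G^{\omega_{1/2}}$ is supported in the unit ball and satisfies $\Delta\Gamma=\omega-\omega_{1/2}$. In particular $\Gamma$ is smooth.

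LEMMA 4. *Fix an integer $m\ge1$. For $0<\varepsilon\le1$ there is a function $T$ supported in $B(0,1/\varepsilon)$, and bounded in the Schwartz class uniformly in $\varepsilon$, such that*

$$\|(K-K_\varepsilon)*T-\Delta K\|\le C_m\varepsilon^m.$$

PROOF OF LEMMA 4. The function $\beta(\xi)=(1-\hat K(\xi))/|\xi|^2$ is the Fourier transform of $G^K$, so it is smooth with bounded derivatives. Moreover $\beta(\xi)\ge c(1+|\xi|)^{-2}$, because $\beta(0)>0$, $\hat K<1$ off the origin, and $\hat K\to0$ at infinity. Put

$$\sigma(\xi)=\varepsilon^2\beta(\varepsilon\xi)/\beta(\xi),\qquad\hat T=(\hat K/\beta)(1+\sigma+\dots+\sigma^{m-1}).$$

Then

$$(\hat K(\xi)-\hat K(\varepsilon\xi))\hat T=-|\xi|^2\beta(1-\sigma)\hat T=-|\xi|^2\hat K(1-\sigma^m).$$

Both $\hat T$ and $\varepsilon^{-2m}|\xi|^2\hat K\sigma^m$ are bounded in the Schwartz class. This proves everything but the support condition. Multiply $T$ by $\zeta(\varepsilon x)$, where $\zeta$ is smooth, supported in $B(0,1)$, and equal to 1 near 0. This preserves the Schwartz bounds and changes $T$ by $O(\varepsilon^m)$ in $L_1$.

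LEMMA 5. *Let $y_1,\dots,y_m:[0,1]\to R^D$ be continuous, and let $z\in R^D$. Write osc for maximum minus minimum. Suppose that, for all $\theta\in R^D$,*

$$\sum_i\max_\tau\theta\cdot y_i(\tau)-\theta\cdot z\ge D\max_i\operatorname{osc}(\theta\cdot y_i).$$

*Then $z=\sum_iy_i(\tau_i)$ for some $\tau_1,\dots,\tau_m\in[0,1]$.*

REMARK. For identical curves this is essentially Theorem 4 of Kane (2015), whose method we follow.

PROOF OF LEMMA 5. Let $W$ be the span of all differences $y_i(\tau)-y_i(\tau')$, and let $\Lambda(\tau_1,\dots,\tau_m)=\sum_iy_i(\tau_i)-z$. The hypothesis for $\pm\theta\perp W$ shows that $\Lambda$ takes values in $W$. We may assume $W\ne\{0\}$. On the unit sphere of $W$, the function $\alpha(\theta)=\max_i\operatorname{osc}(\theta\cdot y_i)$ has a positive minimum.

Triangulate this sphere, with vertices $v_1,v_2,\dots$ and barycentric coordinates $\lambda_1(\theta),\lambda_2(\theta),\dots$. At most $D$ coordinates are nonzero at any $\theta$. Let $\tau_{ik}$ maximize $v_k\cdot y_i$. Cut $[0,m]$ into consecutive intervals $I_k(\theta)$ of lengths $m\lambda_k(\theta)$, and set

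$$\tau_i(\theta)=\sum_k\big|[i-1,i]\cap I_k(\theta)\big|\,\tau_{ik}\in[0,1].$$

This is continuous in $\theta$. For all but at most $D-1$ indices $i$, it equals $\tau_{ik}$ for a vertex $v_k$ of the simplex containing $\theta$. Hence

$$\theta\cdot\Lambda(\tau(\theta))\ge D\alpha(\theta)-(D-1)\alpha(\theta)-\epsilon,$$

where $\epsilon$ tends to zero with the mesh. For a fine mesh the right side is positive. The map $r\theta\mapsto\Lambda(r\tau(\theta))$ is then continuous on the unit ball of $W$ and points outward on its boundary. By Brouwer's theorem it has a zero.

PROOF OF LEMMA 1. For a finite signed measure $\Pi$ on pairs $(x,t)$ of a location and a bandwidth, write $\mathcal K\Pi=\int K_t(\cdot-x)\,\Pi(dx,dt)$. We first construct $\Pi$ with $\mathcal K\Pi$ close to $f+\Omega_b\nu$. We then replace $\Pi$ by masses $1/n$ at points $(X_i,H_i)$. Call $j$ *large* if $N_j\ge N_0$, where $N_0$ is a sufficiently large constant that does not depend on $b$.

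*The signed measure.* Put

$$h_j=\ell_jN_j^{-\gamma/2+\kappa},\qquad h_j'=\ell_jN_j^{-\gamma/2-\kappa},\qquad\eta_j=\tfrac12N_j^{-5\kappa}.$$

For $x\in U$ and $0\le\tau\le1$, define $t(x,\tau)$ by

$$\log t(x,\tau)=\sum_j\psi_j(x)\log\big(\ell_jN_j^{-\gamma/2+(4\tau-2)\kappa}\big).\tag{12}$$

On $4Q_j$, this sum differs from its $j$th logarithm by a function that is affine in $\tau$ and is bounded, with all derivatives, in the variables $(x/\ell_j,\tau)$. Let $\lambda_x$ be the law of $t(x,\tau)$ when $\tau$ is uniform on $[0,1]$.

Fix a large $j$, and drop the subscript on $\ell,p,N,h,h',\eta,\psi$. With $r$ running through $b,b/2,b/4,\dots$, let $G=\sum_r(r\ell)^2\Gamma_{r\ell}$. Then $\|G\|\le C\ell^2$ and $\Delta G=\omega_{b\ell}-\delta_0$. Take $T$ from Lemma 4 with $\varepsilon=h'/h=N^{-2\kappa}$ and $m=\lceil1/\kappa\rceil$. Define

$$w=h^{-2}T_h*G*\nu_j,\qquad\theta=\sup_{3Q_j}|w|/(\psi f).$$

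By (8), $h/\varepsilon\le\ell/4$, so $w$ is supported in $3Q_j$.

We have $T_h*\Gamma_{r\ell}=\Phi_{s\ell}$, where $s=\max(r,h/\ell)$ and $\Phi$ is bounded in the Schwartz class. Also $nps^d\ge1$. Apply (11), lower its exponent $1/2$ to $\gamma$, and use $s\ge r$:

$$(E\theta^q)^{1/q}\le C(\ell/h)^2\sum_rr^2s^{-a}(Ns^d)^{-\gamma}\le CN^{-2\kappa}\sum_rr^a\le Cb^aN^{-2\kappa}.\tag{13}$$

In particular $P(\theta>1/4)\le CN^{-2}$.

Set $u_j=\theta\psi_jf+w$ if $j$ is large and $\theta\le1/4$. Set $u_j=0$ otherwise. In all cases $0\le u_j\le\psi_jf/2$. Let $\Pi=\sum_j\Pi_j$, where

$$\begin{aligned}\Pi_j(dx,dt)={}&\eta_j\psi_jf\,dx\,\lambda_x(dt)+\big((1-\eta_j)\psi_jf-u_j\big)\,dx\,\delta_{h_j'}(dt)\\&+u_j\,dx\,\delta_{h_j}(dt)+\nu_j(dx)\,\delta_{h_j}(dt).\end{aligned}\tag{14}$$

The first three terms are nonnegative. Summed over $j$, they have the form $\mu(dx)\pi_x(dt)$ on $U$, where $\pi_x$ is a probability measure and $\pi_x\ge cN_j^{-5\kappa}\lambda_x$ for $x\in Q_j$. The location marginal of $\Pi$ is therefore the restriction of $\mu+\nu=\mu_n$ to $U$.

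*Its error.* We claim that, for all $j$,

$$E\|\mathcal K\Pi_j-\psi_jf-\omega_{b\ell_j}*\nu_j\|\le p_j\big(Cb^aN_j^{-\gamma}+C_bN_j^{-\gamma-\kappa}\big).\tag{15}$$

The norm never exceeds $C(p_j+\|\nu_j\|)$, which settles the indices that are not large. For large $j$ we have $E\|\nu_j\|^2\le Cp^2$. By the Cauchy–Schwarz inequality, the event $\theta>1/4$ then contributes at most $Cp/N$. Off this event,

$$\begin{aligned}\mathcal K\Pi_j={}&\eta\,\mathcal K(\psi f\,dx\,\lambda_x)+(1-\eta-\theta)K_{h'}*(\psi f)+\theta K_h*(\psi f)\\&+(K_h-K_{h'})*w+K_h*\nu_j.\end{aligned}$$

By Lemma 3, the first line differs from $\psi f$ in norm by at most

$$Cp\big(\eta N^{-\gamma+4\kappa}+N^{-\gamma-2\kappa}+\theta N^{-\gamma+2\kappa}\big).$$

By (13), the mean of this is within the bound in (15).

By Lemma 4, $(K_h-K_{h'})*w$ differs from

$$(\Delta K_h)*G*\nu_j=K_h*\omega_{b\ell}*\nu_j-K_h*\nu_j$$

by at most $C\varepsilon^m(\ell/h)^2\|\nu_j\|\le C\|\nu_j\|/N$. Thus the noise term $K_h*\nu_j$ cancels, leaving $K_h*\omega_{b\ell}*\nu_j$. By Lemma 3 and (10), removing $K_h$ from this last expression costs at most $C_b(h/\ell)^2pN^{-1/2}\le C_bpN^{-\gamma-\kappa}$ in mean. This proves (15).

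*One bandwidth for each observation.* For large $j$, write $N=N_j$ and cut $Q_j$ into $\lceil N^{\gamma/2+2\kappa}\rceil^d$ equal cubes, called cells. Each cell $I$ has $n\mu(I)\ge cN^{a-2d\kappa}$. Cut $I$ into $R^d$ equal cubes $I'$, where $R=\lceil N^{a/(4d)}\rceil$. Call $I$ *good* if $|\nu(I')|\le\mu(I')/R$ for all of them.

We have $n\mu(I')/R^2\ge cN^{a/4-2d\kappa}$, and this exponent is positive by (8). So Bernstein's inequality shows that $I$ fails to be good with probability at most $CN^{-2}$.

Fix a good cell $I$, and identify it with the unit cube. Let $\Pi^I$ be the part of $\Pi$ with location in $I$. Consider an index $l$ for which $4Q_l$ meets $I$. By the statement after (12), the equations $t(x,\tau)=h_l$ and $t(x,\tau)=h'_l$ have solutions $\tau=3/4+O(1/\log N)$ and $\tau=1/4+O(1/\log N)$. These lie in $[0,1]$ and have bounded Lipschitz constants in $x\in I$. Denote the first by $\sigma_l(x)$. Using the coordinates $(x,\tau)$, we may thus regard $\Pi^I$ as a measure on $I\times[0,1]$.

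Let $k=\lceil N^\kappa\rceil$, and let $\mathscr P$ be the space of polynomials in $(x,\tau)$ of degree at most $k$ in each variable. Its dimension is $D=(k+1)^{d+1}$. We show that there are $\tau_i\in[0,1]$ with

$$\frac1n\sum_{X_i\in I}F(X_i,\tau_i)=\int F\,d\Pi^I\qquad\text{for all }F\in\mathscr P.\tag{16}$$

Put $F^*(x)=\max_\tau F(x,\tau)$. By Lemma 5, applied in the dual of $\mathscr P$, it is enough to check that

$$\int_IF^*d\mu_n-\int F\,d\Pi^I\ge\frac Dn\sup_x\operatorname{osc}F(x,\cdot).\tag{17}$$

The location marginal of $\Pi^I$ is $\mu_n$ on $I$, so subtracting a polynomial in $x$ alone changes neither side. We may therefore assume that $\int_0^1F(x,\tau)\,d\tau=0$ for all $x$, and that $\|F\|_\infty=1$.

By Markov's inequality for polynomials, $F$ is $Ck^2$-Lipschitz. Hence

$$\int_IF^*dx\ge\iint F_+=\tfrac12\iint|F|\ge ck^{-2d-2}.$$

With $F^0(x)=\sum_l\chi_l(x)F(x,\sigma_l(x))$, the left side of (17) equals

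$$\int_I\Big(F^*(x)-\int F(x,\cdot)\,d\pi_x\Big)\mu(dx)+\int_I(F^*-F^0)\,d\nu.$$

The first integrand is at least $cN^{-5\kappa}F^*(x)$, because $\pi_x\ge cN^{-5\kappa}\lambda_x$. So the first integral is at least $c\mu(I)N^{-5\kappa}k^{-2d-2}$. The function $F^*-F^0$ is bounded by 2 and is $Ck^2$-Lipschitz. Comparing it with a constant on each $I'$ bounds the second integral, in absolute value, by $C\mu(I)k^2/R$. By (8), for $N_0$ large, the sum is at least

$$c\mu(I)N^{-(2d+7)\kappa}\ge cN^{a-(4d+7)\kappa}/n\ge2D/n.$$

This proves (17), and hence (16).

Set $H_i=t(X_i,\tau_i)$ for $X_i\in I$. For measurable $\phi$ with $|\phi|\le1$, let $F_\phi(x,\tau)=(K_{t(x,\tau)}*\phi)(x)$. Each derivative of $K_t*\phi$ in $x$ costs a factor $O(1/t)$, and each derivative in $\log t$ costs $O(1)$. Before rescaling, the side of $I$ is at most $Ct(x,\tau)$. So by (12), the derivatives of $F_\phi$ of order $m$ on the unit cube are at most $C_m(\log N)^m$.

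By Jackson's theorem, $F_\phi$ is uniformly within $C_m(\log N/k)^m$ of a member of $\mathscr P$. This is at most $C/N$ for a fixed $m>1/\kappa$. Apply (16) and take the supremum over $\phi$:

$$\Big\|\frac1n\sum_{X_i\in I}K_{H_i}(\cdot-X_i)-\mathcal K\Pi^I\Big\|\le\frac CN\big(\mu_n(I)+\mu(I)\big).\tag{18}$$

Give all remaining observations bandwidth 1. The bound (18) without the factor $1/N$ holds for any Borel subset $I$ of $U$. By the Cauchy–Schwarz inequality, the event that a cell $I\subset Q_j$ is not good contributes at most $C\mu(I)/N_j$ in mean. A cube whose index is not large contributes $Cp_j\le C'p_j/N_j$. Therefore

$$E\inf_H\|f_{n,H}-\mathcal K\Pi\|\le\mu(U^c)+C\sum_jp_j/N_j.$$

Add (15) and use $\sum_j\psi_jf=f1_U$. This proves Lemma 1.

For Theorem 1, take $b=1/4$. By (10), $E\|\Omega_b\nu\|\le C\sum_jp_jN_j^{-1/2}$. So (9) gives $EJ_n\le2\mu(U^c)+C\sum_jp_jN_j^{-\gamma}$. Since $N_j\asymp1+nf\rho^d$ on $Q_j$, this is (5).

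## 3. Proof of Theorem 2

If $\phi$ is bounded, then for every $H$,

$$\|\phi\|_\infty\|f_{n,H}-f\|\ge\frac1n\sum_i(K_{H_i}*\phi-\phi)(X_i)+\int\phi\,d\nu.\tag{19}$$

When $\phi$ is subharmonic, every term of the sum is nonnegative, because $K$ is radial. For $d\ge3$ and $r>0$, let $G^r(x)=(r^2+|x|^2)^{1-d/2}$. Then

$$\Delta G^r=-d(d-2)r^2(r^2+|x|^2)^{-1-d/2}<0.$$

Fix a ball $B$ with $\mu(B)>0.9$. For Borel $A\subset B$, the function $-G^r*1_A$ is subharmonic and is bounded by a constant $C_B$ that does not depend on $r$ or $A$. Use it in (19), with $A=B\cap\{G^r*\nu<0\}$. This gives $C_BJ_n\ge\int_B(G^r*\nu)_-$. The central limit theorem and Fatou's lemma yield

$$\liminf\sqrt n\,EJ_n\ge c_B\int_B\big(\operatorname{Var}G^r(x-X_1)\big)^{1/2}dx>0.$$

This proves (i).

Now let $r\downarrow0$. The mean of $G^r(x-X_1)$ increases to $\int|x-y|^{2-d}f(y)\,dy$, which is finite for almost all $x$. Its second moment increases to $\int|x-y|^{4-2d}f(y)\,dy$. For $d\ge4$, this is infinite at every Lebesgue point with $f(x)>0$. Another use of Fatou's lemma proves (ii).

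For (iii), take $\phi=-G^1$. Its Laplacian is bounded away from zero on bounded sets, and its spherical means increase with the radius. Hence $K_t*\phi-\phi\ge c_B\min(t^2,1)$ on $B$.

Choose $R$ with $\int_{B(0,R)}K>0.9$. Choose $v>0$ such that every set of volume at most $v$ has $\mu$-measure below $0.1$. Define $t_n$ by $n|B(0,Rt_n)|=v$, so that $t_n$ is a constant multiple of $n^{-1/d}$. Almost surely, $\mu_n(B)>0.8$ for all large $n$. For such $n$, consider any $H$.

If at least half of the $H_i$'s are at most $t_n$, then $f_{n,H}$ gives mass at least $0.45$ to $\bigcup_iB(X_i,Rt_n)$. This set has $\mu$-measure below $0.1$, so $\|f_{n,H}-f\|\ge0.35$.

Otherwise, at least $0.3n$ observations lie in $B$ and have $H_i>t_n$. Then (19) gives

$$\|f_{n,H}-f\|\ge0.3\,c_B\min(t_n^2,1)-\Big|\int\phi\,d\nu\Big|.$$

The last term does not depend on $H$. For $d\ge5$ it is $o(n^{-2/d})$ almost surely, by the law of the iterated logarithm. This proves (iii).

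## 4. Proof of Theorem 3

We use Section 2 with $\gamma=1/2$. The assumption $A_{1/2}(f)<\infty$ gives $\mu(U)=1$ and $\sum_j\sqrt{p_j}<\infty$. Constants may now depend on $f$.

Let $\phi\in\mathscr S$, and let $v\ge0$ be smooth with compact support in $U$. Then $\int\phi\,(K_t*v-v)\ge0$. Dividing by $t^2$ and letting $t\downarrow0$ gives $\int\phi\,\Delta v\ge0$. So $\Delta\phi$ is a nonnegative measure on $U$. With the observation after (19), this justifies the description of $\mathscr S$ in Example 2. Testing against a bump function also gives

$$(\Delta\phi)(3Q_j)\le C\ell_j^{d-2}.\tag{20}$$

For fixed $\phi\in\mathscr S$, continuity in $t$ shows that almost surely $K_t*\phi(X_i)\ge\phi(X_i)$ for all $t$ and $i$. By (19), for finite $F\subset\mathscr S$,

$$\sqrt n\,J_n\ge M_{n,F}:=\max_{\phi\in F}\sqrt n\int\phi\,d\nu\qquad\text{almost surely}.$$

The variables $M_{n,F}$ converge in law to $\max_FZ$, and their means converge too. Hence $ES\le\liminf\sqrt n\,EJ_n$, which is finite by Theorem 1. It now suffices to prove

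$$\limsup\sqrt n\,EJ_n\le ES.\tag{21}$$

Indeed, (21) implies $\limsup E|\sqrt nJ_n-M_{n,F}|\le ES-E\max_FZ$. The right side tends to zero as $F$ increases to a dense subset of $\mathscr S$, and convergence in law follows.

Let $\mathscr C$ be the convex cone of finite sums $u=\sum_k(K_{t_k}*v_k-v_k)$, where $t_k>0$ and each $v_k\ge0$ is smooth with compact support in $U$. By the Hahn–Banach theorem, for $w\in L_1$,

$$\inf_{u\in\mathscr C}\|w+u\|=\sup_{\phi\in\mathscr S}\int\phi w.\tag{22}$$

Fix $b\in(0,1/4]$ and put $W_n=\sqrt n\,\Omega_b\nu$.

LEMMA 6. *For every finite nonempty $\mathscr C_0\subset\mathscr C$,*

$$\sqrt n\,EJ_n\le E\min_{u\in\mathscr C_0}\|W_n+u\|+Cb^a+o(1),$$

*where $C$ depends on neither $b$ nor $\mathscr C_0$.*

PROOF OF LEMMA 6. Set aside the last $m=\lfloor n^{3/4}\rfloor$ observations, and apply Lemma 1 to the others. By dominated convergence, $\sum_jp_jN_j^{-1/2-\kappa}=o(n^{-1/2})$. By (10), the contribution of the last $m$ observations to $\Omega_b\nu$ has mean norm at most $C_b\sqrt m/n$. So the first $n-m$ terms of (1) can approximate

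$$(1-m/n)f+n^{-1/2}W_n$$

with mean error at most $(Cb^a+o(1))n^{-1/2}$. This error does not depend on $u$. It remains to show, for each fixed $u\in\mathscr C$, that the last $m$ terms can approximate $(m/n)f+n^{-1/2}u$ with mean error $o(n^{-1/2})$.

Put $\varepsilon=\sqrt n/m$ and $v=\sum_kv_k$. Independently, give each of these observations the mark $k$ with probability $\varepsilon v_k(X_i)/f(X_i)$, and otherwise no mark. This is possible for large $n$. Use bandwidth $t_k$ for mark $k$. The marked terms of (1) have mean $n^{-1/2}\sum_kK_{t_k}*v_k$ and pointwise variance at most $n^{-3/2}\sum_k(K_{t_k})^2*v_k$. Their expected $L_1$ deviation from their mean is therefore $O(n^{-3/4})$.

Given the marks, the $m'$ unmarked observations are independent with density $g$ proportional to $f-\varepsilon v$. For large $n$, the regularity radius of $g$ is at least $\rho/2$. To see this, take $r<\rho(x)$. If $B(x,r/2)$ meets the support of $v$, then $r$ is at most twice the maximum of $\rho$ on that support. On the support, $f$ is bounded below, so halving $r$ in (4) absorbs the perturbation $\varepsilon v$.

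Thus $A_{1/2}(g)$ is bounded. By Theorem 1, the unmarked terms can approximate $(m'/n)g$ with mean error $O(\sqrt m/n)$. Finally, $E|m'-Em'|\le\sqrt m$, and $(Em'/n)g=(m/n)f-n^{-1/2}v$. Adding the marked terms proves Lemma 6.

Let $\epsilon>0$. There is a finite set $\mathscr W\subset L_1$ with $E\operatorname{dist}(W_n,\mathscr W)\le\epsilon$ for all $n$. Indeed, by (10), the terms of $W_n$ with $j>j_0$ have total mean norm at most $C_b\sum_{j>j_0}\sqrt{p_j}$. The sum of the other terms has a fixed compact support, and its Sobolev $W^{1,1}$ norm has bounded second moment. So Rellich's compactness theorem applies.

For each $w\in\mathscr W$, use (22) to choose $u_w\in\mathscr C$ and $\phi_w\in\mathscr S$ with $\|w+u_w\|\le\int\phi_ww+\epsilon$. Let $F=\{\phi_w:w\in\mathscr W\}$. Then

$$E\min_w\|W_n+u_w\|\le E\max_{\phi\in F}\int\phi W_n+3\epsilon.$$

Put $\phi^{b}=\sum_j\chi_j(\omega_{b\ell_j}*\phi)$, so that $\int\phi W_n=\sqrt n\int\phi^{b}d\nu$. Lemma 6 and the central limit theorem give

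$$\limsup\sqrt n\,EJ_n\le E\max_{\phi\in F}Z(\phi^{b})+Cb^a+3\epsilon.\tag{23}$$

It remains to replace $\phi^{b}$ by $\phi$. For $r\le b$,

$$\int(\phi^{r}-\phi^{r/2})\,d\nu=\sum_j\int\phi\,\Delta Y_j,\qquad Y_j=(r\ell_j)^2\,\Gamma_{r\ell_j}*\nu_j.$$

By (20), the $j$th term is at most $C\ell_j^{d-2}\|Y_j\|_\infty$ in absolute value, uniformly over $\phi\in\mathscr S$. When $np_jr^d\ge1$, (11) bounds the mean of this by $Cr^{2-d/2-a}\sqrt{p_j/n}=Cr^a\sqrt{p_j/n}$. By (10), the other indices contribute at most $C_r\sum_{np_jr^d<1}\sqrt{p_j/n}=o(n^{-1/2})$, also uniformly in $\phi$. Letting $n\to\infty$, we obtain

$$E\max_{\phi\in F}|Z(\phi^{r})-Z(\phi^{r/2})|\le Cr^a,$$

with $C$ independent of $F$. Also $\phi^{r}\to\phi$ in $L_2(\mu)$ as $r\downarrow0$. Summing over $r=b,b/2,\dots$ shows that the right side of (23) is at most $ES+Cb^a+3\epsilon$. Let $\epsilon$ and $b$ tend to zero. This proves (21) and Theorem 3.

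## 5. Proof of Theorem 4

We begin with the embedding device of Devroye (1985). Samples from two densities $f$ and $g$ can be coupled so that corresponding observations differ with probability $\|f-g\|/2$. For any $H$, each differing pair changes (1) by at most $2/n$ in norm. Hence

$$EJ_n(f)\le EJ_n(g)+2\|f-g\|.\tag{24}$$

We shall apply Theorem 1 to the positive part of a smooth signed approximation of $f$. The next lemma controls its zeros. The comparison of level sets with those of Taylor polynomials is in the spirit of Yomdin (1983). Fix an integer $k>2/a$.

LEMMA 7. *Let $g$ be smooth and integrable, and let $\rho$ be the regularity radius of $g_+$. Let $Q$ be a unit cube such that $|\nabla^ig|\le M$ on $5Q$ for $0\le i\le k$. Then $Q\cap\{g>0\}$ splits into sets $A$ and $B$ with*

$$\int_Ag^{1-\gamma}\rho^{-d\gamma}\le CM^{1-\gamma},\qquad\int_Bg\le C\int_{5Q}g_-.$$

REMARK. If $g$ is a density in the Schwartz class, then $B$ is null and $M$ decreases rapidly with the distance from $Q$ to the origin. So $A_\gamma(g)<\infty$, as stated in Example 1.

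PROOF OF LEMMA 7. We may take $M=1$. Let $B$ be the set of $x\in Q$ with $0<8g(x)\le(\partial_ig(x))^2$ for some $i$, and let $A$ be the rest of $Q\cap\{g>0\}$.

Restrict $g$ to a line in direction $i$, obtaining a function $u$. Suppose that $0<8u(x)\le s^2$, where $s=|u'(x)|$. Since $|u''|\le1$, moving downhill from $x$ we reach a zero $z$ within distance $s/4$. Its slope $s_z=|u'(z)|$ lies between $3s/4$ and 1. So $|x-z|\le s_z/3$ and $u(x)\le s_z^2$. The points associated with $z$ therefore contribute at most $s_z^3$ to the integral of $u$.

On the other side of $z$, at distance $y\le s_z$, we have $u\le-s_zy+y^2/2$. So $u_-$ has integral at least $s_z^3/3$ over the adjacent component of $\{u<0\}$ in $5Q$. Each component is adjacent to at most two zeros. Summing over zeros, integrating over lines, and summing over $i$ gives the bound for $B$.

The part of $A$ where $\rho\ge1$ contributes at most 1. Let $x\in A$ have $r=\rho(x)<1$. On the closed ball of radius $r$ about $x$, the ratio $g/g(x)$ lies in $[1/e,e]$. By maximality of $r$, some $y$ in this ball satisfies

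$$r|\nabla g(y)|=g(y)\quad\text{or}\quad r^2|\nabla^2g(y)|=g(y).\tag{25}$$

Now $|\nabla g(y)|\le(8dg(x))^{1/2}+r$ and $|\nabla^2g(y)|\le1$. Either alternative therefore gives $g(x)\le Cr^2$.

Let $P$ be the Taylor polynomial of $g$ at $x$, of degree $k-1$. By equivalence of norms on polynomials,

$$r^{1-d}\int_{B(x,r)}|\nabla P|\ge c\big(r|\nabla P(y)|+r^2|\nabla^2P(y)|\big).$$

With (25) and Taylor's theorem, this yields

$$r^{1-d}\int_{B(x,r)}|\nabla g|\ge cg(x)-Cr^k.\tag{26}$$

On the other hand, for $0<t\le1$,

$$\int_{3Q\cap\{|g|\le3t\}}|\nabla g|\le Ct^{1-1/k}.\tag{27}$$

To verify (27), cut a coordinate segment of $3Q$ into $O(t^{-1/k})$ intervals of length at most $t^{1/k}$. On each, the restriction $u$ has a Taylor polynomial $P$ of degree $k-1$ with $|u-P|\le t$ and $\int|u'-P'|\le t$. Since $P$ has at most $k$ monotone pieces, $\int_{|P|\le4t}|P'|\le8kt$. Summing and integrating gives (27).

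For dyadic $t,r\le1$, let $A_{t,r}$ be the part of $A$ where $t/2<g\le t$ and $r/2\le\rho<r$. We claim that its volume is at most $Crt^{-1/k}$. This is trivial unless $r^k/t$ is below a small constant. In that case, integrate (26) over $x\in A_{t,r}$, and note that $0<g\le3t$ on the balls involved. Fubini's theorem and (27) give $ctr^{d-1}|A_{t,r}|\le Cr^dt^{1-1/k}$, which is the claim.

The integral over $A\cap\{\rho<1\}$ is therefore at most

$$C\sum_r\sum_{t\le Cr^2}t^{1-\gamma-1/k}r^{1-d\gamma}\le C\sum_rr^{3-(d+2)\gamma-2/k}.$$

Here $1-\gamma-1/k>0$, and the last exponent is at least $2a-2/k>0$. This proves Lemma 7.

Constants may now depend on $L$. Fix $h$. Since $J_n$ is scale invariant, we may rescale so that $h=1$. Write $R=R_n(f,L,1)$. With $Q$ running through the unit lattice cubes, put

$$\Sigma=\sum_Q\min\big\{\mu(Q),\sqrt{\mu(Q)/n}\big\}.$$

Fix a real Schwartz function $V$ whose Fourier transform equals 1 on the unit ball.

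LEMMA 8. *We have $\Sigma\le C(R+n^{-1/2})$. There is $s_L\in(0,1]$, depending only on $L$, such that $\|f-V_s*f\|\le CR$ for $0<s\le s_L$.*

PROOF OF LEMMA 8. Jensen's inequality gives $\|f-L*f\|\le R$, so $E\|L*\nu\|\le2R$. Let $\epsilon_i$ be independent random signs. Symmetrizing the centered sum gives

$$E\Big\|\frac1n\sum_i\epsilon_iL(\cdot-X_i)\Big\|\le4R+\|L\|n^{-1/2}.$$

By Khinchine's inequality, the left side is at least $(c/n)E\int(\sum_iL(x-X_i)^2)^{1/2}dx$.

Choose $r$ with $\int_{B(0,r)}|L|\ge1/2$. By Minkowski's inequality, the last integral, taken over the $r$-neighborhood of $Q$, is at least $\frac12(n\mu_n(Q))^{1/2}$. These neighborhoods have bounded overlap. For a binomial $(n,p)$ variable $Y$, Hölder's inequality gives

$$E\sqrt Y\ge(EY)^{3/2}(EY^2)^{-1/2}\ge np/\sqrt{1+np}.$$

The bound on $\Sigma$ follows.

Next choose an integrable $L'$ with compactly supported Fourier transform and $\|L-L'\|\le1/2$. For all sufficiently small $s$ we have $V_s*L'=L'$. Then $u=f-V_s*f$ satisfies $L'*u=0$, so $\|L*u\|\le\|u\|/2$. Hence

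$$\|u\|/2\le\|u-L*u\|=\|(\delta_0-V_s)*(f-L*f)\|\le(1+\|V\|)R.$$

This proves Lemma 8.

*Proof of* (6). Take $g=V_{s_L}*f$. By Lemma 8, $\int g_-\le\|f-g\|\le CR$. Also $\int g_+=1+\int g_-$, so the density $g_+/\int g_+$ is within $CR$ of $f$. This density is at most $g_+$ and has the same regularity radius.

Let $M_Q=\max_{i\le k}\sup_{5Q}|\nabla^ig|$ and $\Psi(p)=\min\{p,n^{-\gamma}p^{1-\gamma}\}$. By (24), Theorem 1 and Lemma 7,

$$EJ_n(f)\le CR+C\sum_Q\Psi(M_Q).$$

Since $V$ is in the Schwartz class,

$$M_Q\le C\sum_{Q'}(1+\operatorname{dist}(Q,Q'))^{-4d}\mu(Q').$$

The function $\Psi$ is increasing and subadditive, and $\Psi(\lambda p)\le\lambda^{1/2}\Psi(p)$ for $0\le\lambda\le1$. Therefore

$$\sum_Q\Psi(M_Q)\le C\sum_Q\mu(Q)\min\{1,(n\mu(Q))^{-1/2}\}^{2\gamma}\le C\Sigma^{2\gamma},$$

where the last step is Jensen's inequality. Since $R\le1+\|L\|$, we also have $R\le CR^{2\gamma}$. Lemma 8 now gives (6).

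*Proof of* (7). From the first $\lceil n/2\rceil$ observations, form the $4n+1$ ordinary kernel estimates with kernel $V$ and bandwidths $2^i$, $|i|\le2n$. Use the other observations to select one of them, $\hat f$, by the minimum distance method. Given $M$ integrable candidates of integral 1 and $m$ independent observations, this method has expected error at most three times that of the best candidate, plus $C\sqrt{\log(2M)/m}$ (Devroye and Lugosi, 2001, Chapter 6). Define $\hat H$ from $\hat f$ as in (3). The construction does not involve $f$, $L$ or $\gamma$.

Given $h\in[2^{-n},2^n]$, choose $s\in(s_L/2,s_L]$ so that $sh$ is a power of 2. This is one of the candidate bandwidths once $n$ exceeds a constant depending on $L$. For smaller $n$, (7) is trivial. Rescale so that $h=1$. The bias of this candidate is at most $CR$, by Lemma 8. Splitting its noise over the unit cubes, as in the proof of (10), bounds the mean norm of the noise by $C\Sigma$. Consequently

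$$E\|\hat f-f\|\le C\big(R_n(f,L,h)+\sqrt{\log n/n}\big).$$

The expression in parentheses is bounded, and $2\gamma\le1$. So (3) and (6) give (7).

*Sharpness of the exponent.* Let $f$ be the normalized square of a nonzero real Schwartz function with compactly supported Fourier transform. Take $L=V$, and fix $h$ so small that $L_h*f=f$. Then

$$R_n(f,L,h)\le n^{-1/2}\int\big((L_h)^2*f\big)^{1/2}=O(n^{-1/2}).$$

Inequality (6) with exponent $\alpha$ would give $EJ_n=O(n^{-\alpha/2})$. For $d\ge4$, Theorem 2(ii) excludes $\alpha\ge1$. For $d\ge5$, Theorem 2(iii) and Fatou's lemma exclude $\alpha>4/d$. This completes the proof of Theorem 4.
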